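\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Besov}{\mathcal{B}}

\title{Posterior Contraction for Horseshoe Neural Networks:\\ The Price of the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the posterior of a deep ReLU network with horseshoe weights depends on the number $d$ of covariates. Under a complexity prior on the architecture, it contracts adaptively over anisotropic and composite Besov classes at $\sqrt d$ times the intrinsic rate, up to logarithms. Our main result is that the factor $\sqrt d$ is unavoidable. In correctly specified Gaussian regression with $d\ge n$, for every $\delta>0$ there is a fixed additive quadratic function of finitely many covariates from which the posterior stays at distance at least $n^{-\delta}$. At the same function, every fractional posterior built from the same prior contracts at the rate $n^{-1/2}$, up to logarithms. So does the standard posterior once the input weights are given a point mass at zero. The failure occurs for a broad class of global-local priors with polynomial tails and for every polynomial choice of the global scale. Its cause is that a deep network can turn its unused weights into independent noise, and a noisy network can explain the data with fewer weights than any accurate network needs.
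\end{abstract}

\section{Introduction}

A sparse Bayesian neural network (BNN) can be specified in two ways. A spike-and-slab prior sets most weights exactly to zero, whereas a continuous shrinkage prior only makes them small. The horseshoe \citep{CPS} is the best known prior of the second kind and is used for BNNs in practice \citep{GYD}. In sparse linear models the two approaches give essentially the same rates, and the number of irrelevant covariates enters only through its logarithm \citep{PKV,SL}.

For deep networks the picture is incomplete. Lee, Lin, Park and Jeong \citep{LLPJ} prove that the standard posterior adapts to the intrinsic dimension of anisotropic and composite Besov functions. Their shrinkage priors must have exponential tails and an extremely narrow spike, and they ask whether the horseshoe can be covered. Castillo and Egels \citep{CE} allow heavy tails, but mostly work with a fractional posterior, in which the likelihood is raised to a power $\rho<1$. They describe this choice as mainly technical. One would therefore expect a finer proof to show that the standard horseshoe posterior also escapes the curse of dimensionality.

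We show that this expectation is false. The weights attached to irrelevant covariates are tiny but random. A few ReLU layers can magnify them and fold the result, which gives the network a fresh random number for each observation. With random numbers, a nonlinear function becomes cheap to compute \emph{on average}: for example, $\E(t-U)_+=t^2/2$ when $t\in[0,1]$ and $U$ is uniform on $[0,1]$. The fluctuation around the average can be made so nearly Gaussian that the data cannot distinguish it from observation noise. These networks fit as well as the truth and are smaller than every accurate network. The posterior consequently discards all the accurate ones.

\subsection{Related works and our contribution}

\textbf{Standard posteriors.}
Building on the approximation theory of \citep{SH,SN}, near-minimax rates have been obtained for spike-and-slab priors and their continuous relaxations \citep{PR,SSL,LLPJ}. Kong and Kim \citep{KK} treat dense networks with general weight priors over composite H\"older classes in fixed dimension, controlling complexity through the width. It has long been known that prior mass near the truth does not by itself imply consistency. The classical counterexample \citep{BSW} places mass by hand on oscillating densities whose average is the truth, and it is the closest ancestor of our argument. In our setting the oscillating component arises within an ordinary network prior, and it is favored because it saves weights. The failures studied in \citep{GO} are of another kind, since they require a misspecified model.

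\textbf{Fractional posteriors.}
For $\rho<1$, prior mass alone determines a contraction rate \citep{WH,BPY}. This principle underlies the results for heavy-tailed networks in \citep{CE,ACE,NWA}. The standard posterior is reached in \citep{CE} after augmenting the prior, and is left open in \citep{NWA}. We know of no earlier BNN prior for which the two posteriors have been shown to contract at different polynomial rates in a correctly specified model.

\textbf{Our contribution.}
Theorem~\ref{thm:upper} gives adaptive rates for the standard horseshoe posterior over anisotropic and composite Besov classes. For fixed $d$ these are the rates of \citep{LLPJ} up to a logarithmic factor, with a different prior on the architecture. Theorem~\ref{thm:main}, the main result, shows that the polynomial dependence on $d$ in this bound is real and that its exponent is sharp. Theorem~\ref{thm:equal} proves the same separation at fixed depth for a general class of width priors, including the one in \citep{LLPJ}. Table~\ref{tab} summarizes the comparison.

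\begin{table}[t]
\caption{Contraction rates for one architecture prior, up to logarithms, with $d$ at most polynomial in $n$. The last column concerns additive quadratic functions of finitely many covariates.}
\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Input weights & Posterior & Composite Besov & Additive quadratic\\
\midrule
Horseshoe & Fractional & $n^{-s^*/(2s^*+1)}$ & $n^{-1/2}$\\
Spike-and-slab & Standard & $n^{-s^*/(2s^*+1)}$ & $n^{-1/2}$\\
Horseshoe & Standard & $\sqrt d\,n^{-s^*/(2s^*+1)}$ & $\sqrt{(d\wedge n)/n}$, exponent sharp\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Setup}

\textbf{Notation.}
We write $\|\cdot\|_2$ for the norm of $L^2([0,1]^d)$, $\zeta(y)=\max(y,0)$ for the ReLU function, and $\mathrm{clip}$ for the projection of $\R$ onto $[-1,1]$. The relation $\lesssim$ hides a constant that does not depend on $n$ or $d$. The constants $c$ and $C$ may change between occurrences, and $C_r$ depends only on $r$. Inequalities involving $n$ are asserted for all sufficiently large $n$.

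\textbf{Model.}
The data $\Dn=\{(X_i,Y_i)\}_{i=1}^n$ are independent, with
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mathrm{Unif}([0,1]^d),\qquad \xi_i\sim\mathrm N(0,\sigma_0^2),
\end{equation}
where $\xi_i$ is independent of $X_i$ and $\|f_0\|_\infty\le1$. The dimension $d$ may depend on $n$. We denote the law of the data by $P_0$ and its expectation by $\E_0$. Given a prior $\Pi$ on $(f,\sigma)$, the distribution $\Pi_\rho(\cdot\mid\Dn)$ is proportional to $\Pi$ times the $\rho$th power of the likelihood. It is the \emph{standard} posterior $\Pi(\cdot\mid\Dn)$ if $\rho=1$, and a \emph{fractional} posterior if $0<\rho<1$. It \emph{contracts at the rate} $\epsilon_n$ if
\[
\E_0\,\Pi_\rho\big(\|f-f_0\|_2+|\sigma-\sigma_0|>M_n\epsilon_n\mid\Dn\big)\to0\quad\text{whenever }M_n\to\infty .
\]

\textbf{Neural network.}
An architecture is a vector $\bD=(D_1,\dots,D_L)$ of hidden widths, with the conventions $D_0=d$ and $D_{L+1}=1$. The parameter $\theta$ consists of matrices $W^{(l)}\in\R^{D_l\times D_{l-1}}$ and vectors $b^{(l)}\in\R^{D_l}$. Starting from $z^{(0)}=x$, we set
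\[
z^{(l)}=\zeta\big(W^{(l)}z^{(l-1)}+b^{(l)}\big),\quad 1\le l\le L,\qquad
f_\theta(x)=\mathrm{clip}\big(W^{(L+1)}z^{(L)}+b^{(L+1)}\big).
\]
We call all entries of $\theta$ weights, and the entries of $W^{(1)}$ \emph{input weights}. The \emph{size} of the architecture is $|\bD|=\sum_{l=1}^LD_lD_{l+1}$.

\subsection{Anisotropic and composite Besov spaces}\label{sec:besov}

For $s\in(0,\infty)^t$ and $0<p,q\le\infty$, let $\Besov^s_{p,q}$ be the anisotropic Besov space on $[0,1]^t$, as defined in \citep{SN,LLPJ}. Put $\underline s=\min_js_j$ and $\tilde s=(\sum_j1/s_j)^{-1}$.

A composite Besov function has the form $f_H\circ\dots\circ f_1$. Each coordinate of $f_h$ depends on $t^{(h)}$ of its arguments and lies in the unit ball of $\Besov_{p,q}^{s^{(h)}}$. For $h<H$, it takes values in $[0,1]$. We assume that $\tilde s^{(1)}>(1/p-1/2)_+$, and that $\gamma_h=\underline s^{(h)}\{1-1/(p\tilde s^{(h)})\}$ is positive and different from $1$ for $h\ge2$. The map $f_h$ is then H\"older continuous with exponent $\gamma_h\wedge1$. The intrinsic smoothness is
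\[
s^*=\min_{h\le H}\ \tilde s^{(h)}\prod_{k>h}(\gamma_k\wedge1).
\]
The case $H=1$ gives an anisotropic Besov ball. All parameters of the class other than $d$ are fixed.

The lower bounds use the additive quadratic function
\[
Q_J(x)=\frac1J\sum_{j=1}^Jx_j(1-x_j).
\]

\section{Main results}

We use the following assumptions, in which $A\ge1$ is an arbitrary constant.

\begin{description}
\item[(A1)] The dimension satisfies $d\le n^A$.
\item[(A2)] The prior for $\sigma$ is independent of $f$. It has a positive continuous density on an interval $[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\sigma_0<\overline\sigma$.
\item[(B1)] Given the architecture, the weights are $\theta_j=\tau\lambda_jZ_j$, with all factors independent and $Z_j\sim\mathrm N(0,1)$. The local scales $\lambda_j$ have a common law with $\Pr(\lambda_j>t)+\Pr(\lambda_j<1/t)\le At^{-1/A}$ for $t\ge1$. The density of $\lambda_jZ_j$ at $u$ is at least $A^{-1}(1+|u|)^{-A}$.
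\item[(B2)] The global scale $\tau$ is independent of the architecture, and $\Pi(n^{-A}\le\tau\le n^A)\ge n^{-A}$.
\item[(C1)] For some $\kappa>0$, the architecture has the prior $\pi(\bD)\propto n^{-\kappa|\bD|}$ on $\{\bD:1\le L\le(\log n)^2\}$.
\end{description}

\begin{example}[Horseshoe and Student priors]
For the horseshoe, $\lambda_j$ is half-Cauchy. The density of $\lambda_jZ_j$ is $\E[|Z_j|/\{\pi(Z_j^2+u^2)\}]\ge c/(1+u^2)$, so (B1) holds. Student priors with any number of degrees of freedom also satisfy (B1). Assumption (B2) covers the usual half-Cauchy hyperprior, as well as $\tau=n^{-k}$ for any fixed $k$.
\end{example}

\subsection{Upper bounds}

\begin{theorem}[Adaptive contraction]\label{thm:upper}
Assume (A1), (A2), (B1), (B2) and (C1). If $f_0$ is a composite Besov function, let $\epsilon_n=n^{-s^*/(2s^*+1)}(\log n)^{3/2}$. If $f_0=\beta Q_J$, with $J$ fixed and $\beta\in(0,1]$ possibly depending on $n$, let $\epsilon_n=n^{-1/2}(\log n)^{3/2}$.
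\begin{itemize}
\item[(i)] For every $\rho\in(0,1)$, the fractional posterior contracts at the rate $\epsilon_n$.
\item[(ii)] The standard posterior contracts at the rate $\sqrt d\,\epsilon_n(\log n)^{3/2}$.
\item[(iii)] Modify the prior by setting each input weight to zero, independently, with probability $1-1/(dn^2)$. Then the standard posterior contracts at the rate $\epsilon_n(\log n)^{3/2}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:upper}.\end{proof}

The factor $\sqrt d$ in (ii) comes from counting every input weight as a free parameter. It gives the horseshoe no credit for shrinking any of them. The next theorem shows that this bound is nevertheless sharp.

\subsection{The dependence on the ambient dimension is sharp}

Put $\beta_n=\sqrt{(d\wedge n)/n}$.

\begin{theorem}[Lower bound]\label{thm:main}
Assume (A1), (A2), (B1), (B2) and (C1), and let $d\to\infty$. For every $\delta>0$ there is $J_0$ such that, for each fixed $J\ge J_0$ and $f_0=\beta_nQ_J$,
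\[
\E_0\,\Pi\big(\|f-f_0\|_2\le n^{-\delta}\beta_n\mid\Dn\big)\to0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

When $d\ge n$, the truth is the fixed polynomial $Q_J$. The standard posterior then stays $n^{-\delta}$ away from it, while the posterior with $\rho=0.999$ contracts at the parametric rate, up to logarithms. When $d=n^\alpha$ with $0<\alpha\le1$, Theorems~\ref{thm:upper} and~\ref{thm:main} identify the worst-case exponent of the standard posterior over additive quadratics as exactly $(1-\alpha)/2$.

The function $\beta_nQ_J$ is additive with arbitrarily smooth components. Over additive functions of smoothness $s$, the standard posterior therefore misses the rate $n^{-s/(2s+1)}$ by a power of $n$ as soon as $\alpha>1/(2s+1)$ and $J$ is large.

The proof compares two sizes. Proposition~\ref{prop:noisy} constructs noisy networks of size about $\eta J^2\log n$, with $\eta$ arbitrarily small, whose mixture is indistinguishable from $P_0$. This prevents the posterior from using much larger networks. Lemma~\ref{lem:cells} then shows that every network of comparable size has error at least $\beta_nn^{-C\eta}$.

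\begin{remark}[Known variance]\label{rmk:known}
Knowing the noise level does not restore the intrinsic rate. If $\sigma$ is fixed at $\sigma_0$, Theorem~\ref{thm:main} holds with $\beta_n\wedge n^{-1/4}$ in place of $\beta_n$. In particular, it is unchanged when $d\le\sqrt n$. This is verified in Appendix~\ref{pf:main}.
\end{remark}

\subsection{Other priors on the width}

The phenomenon is not tied to the form of (C1). We now fix the depth and give all layers a common random width.

\begin{description}
\item[(C2)] The depth $L$ is fixed and $D_1=\dots=D_L=D$. For some $\alpha\ge1$, the prior for $D$ satisfies
$\exp\{-D^\alpha\log^A(nD)\}\le\pi_D(D)\le A\exp(-D^\alpha/A)$.
\end{description}
This covers geometric and Poisson priors, and the prior $\pi_D(D)\propto e^{-\lambda D(\log D)^3}$ of \citep{LLPJ}. In exchange for the generality, the number of relevant covariates grows as a small power of $n$.

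\begin{theorem}[Common width]\label{thm:equal}
Assume (A1), (A2), (B1), (B2) and (C2). Let $0<\delta<1$ and $d\ge n^\delta$. Put $\gamma=\delta/(5\alpha)$, $J=\lceil n^\gamma\rceil$ and $f_0=n^{-\gamma}\beta_nQ_J$. There is $L_0$ such that, for every $L\ge L_0$, each fractional posterior contracts at the rate $n^{-1/2+\delta}$, whereas
\[
\E_0\,\Pi\big(\|f-f_0\|_2\le n^{-\delta}\beta_n\mid\Dn\big)\to0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:equal}.\end{proof}

\section{Discussion}

\textbf{Shrinkage and selection.}
In a linear model, a sufficiently small coefficient is as good as a zero. In a deep network it is not, because later layers can recover the randomness it carries at little prior cost. Theorem~\ref{thm:upper} offers two remedies: exact zeros in the input layer, or any fixed amount of tempering. Reducing the global scale by a power of $n$ is not a remedy.

\textbf{Uncertainty quantification.}
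The lower bounds concern posterior draws of $f$. They imply that, with probability tending to one, an $L^2$ credible ball of fixed level either misses $f_0$ or has diameter at least $n^{-\delta}\beta_n$. They do not imply that the posterior mean or the predictive distribution is inaccurate, since averaging may remove the artificial noise.

\textbf{Future work.}
Our proofs use a prior on the widths, and the lower bounds need $d\to\infty$. We do not settle the case of fixed $d$ with a deterministic overparameterized architecture, or with the width prior of \citep{LLPJ}. In those cases the hidden weights could be the source of randomness. The rate of the posterior mean also remains open.

\appendix

\section{Supplement on posterior contraction}

The first lemma specializes two known theorems to model \eqref{eq:model}.

\begin{lemma}[{\citep[Theorem 3.1]{BPY}; \citep[Theorem 8.9]{GV}}]\label{lem:general}
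Assume (A2). Suppose that $n\epsilon_n^2\ge\log n$ and $\Pi(\|f-f_0\|_2\le C\epsilon_n)\ge e^{-Cn\epsilon_n^2}$.
\begin{itemize}
\item[(i)] Every fractional posterior contracts at the rate $\epsilon_n$.
\item[(ii)] Let $\bar\epsilon_n\ge\epsilon_n$. Suppose that for every $C'>0$ there are sets $\mathcal F_n$ with $\Pi(f\notin\mathcal F_n)\le e^{-C'n\epsilon_n^2}$ whose $L^2$ metric entropy at radius $1/n$ is $O(n\bar\epsilon_n^2)$. Then the standard posterior contracts at the rate $\bar\epsilon_n$.
\end{itemize}
\end{lemma}

The cited theorems apply because, for $|f|\le1$ and $\sigma\in[\underline\sigma,\overline\sigma]$, the Hellinger distance is equivalent to $\|f-f_0\|_2+|\sigma-\sigma_0|$. Up to constants, the square of this quantity dominates the Kullback--Leibler divergence and variation, and is dominated by the R\'enyi divergence. These comparisons are pointwise in $x$, so their constants do not involve $d$.

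The second lemma is a variant of the usual principle that sets of very small prior mass are negligible (see \citep{Ca}). Here the comparison set need not contain any function close to $f_0$. For an event $E$ of the prior, let $P_E$ be the marginal law of $\Dn$ when the parameters are drawn from $\Pi(\cdot\mid E)$.

\begin{lemma}\label{lem:mimic}
For any events $E$ and $F$ with $\Pi(E)>0$,
\[
\E_0\,\Pi(F\mid\Dn)\le\|P_0-P_E\|_{\mathrm{TV}}+\Pi(F)/\Pi(E).
\]
\end{lemma}
\begin{proof}
Let $P_\Pi$ be the marginal law under the whole prior. Then $P_E\le P_\Pi/\Pi(E)$, and $\int\Pi(F\mid\Dn)\,dP_\Pi=\Pi(F)$.
\end{proof}

\section{Properties of ReLU networks}

The results in this section are proved in Appendices~\ref{pf:mass}--\ref{pf:noisy}.

\subsection{Prior mass}

Assume (A1) and (B1), and write $\vartheta_j=\lambda_jZ_j$. A network with depth less than $n$ and widths at most $n$ has at most $n^{A+3}$ weights. Hence there is $A_0$, depending only on $A$, such that with probability at least $1-1/n$,
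\begin{equation}\label{eq:range}
|\vartheta_j|\le n^{A_0}\quad\text{and}\quad\lambda_j\ge n^{-A_0}\qquad\text{for all }j.
\end{equation}
Put $\Lambda=n^{A+A_0}$. Let $\Gamma(\theta)=\prod_{l=1}^{L+1}(2+R_l)$, where $R_l$ is the largest $\ell^1$ norm of a row of $(W^{(l)},b^{(l)})$.

We will force a prior draw to imitate a target network $\theta^*$ while leaving some of its weights random. To this end, certain first-layer units may be declared \emph{seeds}. If the input weights of a seed in the prior draw are $\tau\vartheta$, with $\vartheta\in\R^d$, then the corresponding unit of $\theta^*$ is defined to have the preactivation
\begin{equation}\label{eq:seed}
v(x)=\tfrac12+\langle\vartheta,x\rangle/(2\Lambda).
\end{equation}
The seed is \emph{regular} if $\|\vartheta\|_1\le\Lambda$. In that case $v$ takes values in $[0,1]$. Under \eqref{eq:range}, all seeds are regular.

\begin{lemma}[Prior mass]\label{lem:mass}
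Let $\theta^*$ have an architecture $\bD$ with depth less than $n$ and widths at most $n$. Suppose that $\Gamma(\theta^*)\le\Gamma$ whenever the seeds, if any, are regular. Apart from the input weights of seeds, let $\theta^*$ have $S$ nonzero weights, of which $S_1$ are input weights. For each $\tau\in[n^{-A},n^A]$ there is an event $E$, not involving the input weights of seeds, with the following properties. On $E$, $\|f_\theta-f_{\theta^*}\|_\infty\le n^{-2}$ whenever the seeds are regular. Moreover, with $C$ depending only on $A$,
\[
-\log\Pi(E\mid\bD,\tau)\le C\min\{S_1+|\bD|,\ L(S+D_L)\}\log(n\Gamma).
\]
\end{lemma}

\subsection{Approximation and its limits}

Let $\Delta(y)=\mathrm{dist}(y,2\Z)$ be the triangular wave. For an integer $B\ge2$ and $y\in[0,1]$, put $T_B(y)=\Delta(By)$. Its iterates are $T_B^\ell(y)=\Delta(B^\ell y)$. Let $g_B$ be the piecewise linear interpolant of $y(1-y)$ at the points $k/B$. Both $T_B$ and $g_B$ are linear combinations of the $B$ units $\zeta(y-k/B)$, $0\le k<B$, with coefficients bounded by $2B$. On each interval $[k/B,(k+1)/B]$ one checks that
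\begin{equation}\label{eq:fold}
y(1-y)=g_B(y)+B^{-2}\,T_B(y)\{1-T_B(y)\}.
\end{equation}
For $B=2$ we have $g_2=T_2/4$, and iterating \eqref{eq:fold} gives Yarotsky's squaring network \citep{Ya}.

The next lemma counts all connections between hidden layers, whether zero or not. For related results on fully connected networks, see \citep{KL,YF}.

\begin{lemma}[Approximation]\label{lem:approx}
Let $f_0$ be a composite Besov function with $\|f_0\|_\infty\le1$, and let $N\ge2$. There is a network with $\|f_\theta-f_0\|_2\lesssim N^{-s^*}$, depth $O(\log N)$, size $O(N\log N)$, $O(\log N)$ nonzero input weights, and all weights bounded by $N^C$.
\end{lemma}

In the opposite direction we count linear regions, following \citep{MPCB,SS,Ya}. We need a version that stops counting at the first narrow layer.

\begin{lemma}[Few cells force a large error]\label{lem:cells}
Let $J\ge4$, and let $[0,1]^J$ be partitioned into at most $R$ convex cells. Suppose that on each cell, $f$ is a measurable function of an affine map of rank at most $J/2$. Then, for an absolute constant $c>0$ and every $\beta>0$,
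\[
\int_{[0,1]^J}|f-\beta Q_J|\ge c\,\beta J^{-3}R^{-4/J}.
\]
\end{lemma}

\subsection{Networks that generate noise}

A folded Gaussian linear form takes almost independent values at almost $d$ design points. The Fourier argument below is the standard one for Gaussian measures modulo a lattice \citep{MR}.

\begin{lemma}[Random numbers]\label{lem:hash}
Let $w\in\R^d$ be independent of the design, with independent centered Gaussian coordinates of standard deviation at least $n$. Let $y_0\in\R$ and $1\le m\le d-2$. Given $X_1,\dots,X_m$, consider the total variation distance between the law of $(\Delta(y_0+\langle w,X_i\rangle))_{i\le m}$ and the uniform law on $[0,1]^m$. Its expectation is at most $(3/n)^{d/2}$.
\end{lemma}

A fixed number of coin tosses with unknown bias can imitate a Gaussian variable centered at that bias. The construction combines the idea of a Bernoulli factory \citep{KO} with moment matching by Gauss quadrature \citep{WV}. We write $\He_k$ for the monic Hermite polynomials orthogonal under $\mathrm N(0,1)$.

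\begin{lemma}[Gaussian moments from coins]\label{lem:coins}
For every $r\ge1$ there are $\varsigma>0$ and finitely supported probability measures $\nu_0,\dots,\nu_r$ on $\R$ with the following property. If $\mu\in[0,1]$, $K\sim\mathrm{Bin}(r,\mu)$ and $V\mid K\sim\nu_K$, then $\E\,\He_k((V-\mu)/\varsigma)=0$ for $1\le k\le r$.
\end{lemma}

Together with Lemma~\ref{lem:mass}, these two lemmas give the central construction. Put $A_1=A+2A_0+2$.

\begin{proposition}[Small networks that imitate the truth]\label{prop:noisy}
Assume (A1), (A2), (B1) and (B2), and fix $r\ge1$. Let $f_0=\beta Q_J$, where $\beta\in(0,1]$ and $J\le d$ may depend on $n$. For an integer $1\le\ell\le\log_2n$, put $B=\lceil n^{A_1/\ell}\rceil$ and $a=2\beta4^{-\ell}$. Suppose that
\begin{equation}\label{eq:cond}
d\to\infty,\qquad na^2=o(d),\qquad na^{2r+2}\to0 .
\end{equation}
Let $\bD$ have depth $L=\ell+5$ and widths at most $n$, with
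\[
D_l\ge2J+(2r+1)B+1\quad(l\le\ell+2),\qquad D_l\ge C_rJ\quad(l>\ell+2).
\]
Then there is an event $E_n$, on which the architecture is $\bD$, such that $\|P_0-P_{E_n}\|_{\mathrm{TV}}\to0$ and
\[
-\log\Pi(E_n\mid\bD)\le C_0\min\{|\bD|,\ C_r\ell^2(J+B^2+D_L)\}\log n .
\]
The constant $C_0$ depends only on $A$.
\end{proposition}

\section{Proofs of the technical results}

\subsection{Proof of Lemma~\ref{lem:mass}}\label{pf:mass}

Suppose that each row of a parameter $\theta'$ is within $\varepsilon\le1$ of the corresponding row of $\theta^*$ in $\ell^1$. The activations of $\theta'$ in layer $l$ are bounded by $\prod_{k\le l}(2+R_k)$, where $R_k$ refers to $\theta^*$. The largest difference $e_l$ between the two sets of activations therefore satisfies $e_l\le R_le_{l-1}+\varepsilon\prod_{k<l}(2+R_k)$. It follows that
$\|f_{\theta'}-f_{\theta^*}\|_\infty\le(L+1)\Gamma\varepsilon\le\Gamma^2\varepsilon$.
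Since rows have at most $n^{A+1}$ entries, an entrywise accuracy of $\varepsilon'=n^{-A-3}\Gamma^{-2}$ is enough.

Assign a scale $c_i>0$ to each hidden unit, and the scale $1$ to the inputs and the output. Given $\theta$, define $\theta'$ by $W'_{ik}=W_{ik}c_k/c_i$ and $b'_i=b_i/c_i$. The positive homogeneity of $\zeta$ gives $f_{\theta'}=f_\theta$.

Give the seeds the scale $2\tau\Lambda$. Their input weights in $\theta'$ then agree exactly with \eqref{eq:seed}. Put $G=2n^A\Lambda/\varepsilon'$, so that $G\ge2\tau\Lambda$. For the remaining units we use one of two schemes.
\begin{itemize}
\item[(a)] All other hidden units have the scale $G$. We \emph{prescribe} the $S_1$ nonzero input weights and all weights that are not input weights. Their number is at most $S_1+2|\bD|+1$.
\item[(b)] The other hidden units in layer $l$ have the scale $G^l$. We prescribe the $S$ nonzero weights and the whole output row. Their number is at most $S+D_L+1$.
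\end{itemize}
Call a weight \emph{free} if it is neither prescribed nor an input weight of a seed. Let $E$ be the event that each prescribed entry of $\theta'$ is within $\varepsilon'$ of its target, and that $|\vartheta_j|\le n^{A_0}$ for each free weight. A free weight has target zero. On $E$, its value in $\theta'$ is at most $\tau n^{A_0}/G\le\varepsilon'$ in modulus. This proves the first assertion.

All scales and their reciprocals are at most $\bar c$, where $\bar c=(n\Gamma)^C$ in (a) and $\bar c=(n\Gamma)^{CL}$ in (b). Each prescription asks $\vartheta_j$ to lie in an interval of length at least $\varepsilon'\bar c^{-2}n^{-A}$, whose center has modulus at most $\Gamma\bar c^2n^A$. By (B1), this has probability at least $\bar c^{-C}$. The conditions on the free weights hold with probability at least $1/2$. Independence completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}

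Consider first a function in the unit ball of $\Besov_{p,q}^s$ on $[0,1]^t$. Let $\psi$ be a cardinal B-spline of sufficiently high degree $m$, supported on $[0,m+1]$. By \citep[Lemma 2]{SN}, the function is within $O(N^{-\tilde s})$ of a sum of $O(N)$ terms
\[
\alpha_{k,j}M_{k,j}(x),\qquad M_{k,j}(x)=\prod_{i\le t}\psi(2^{k_i}x_i-j_i).
\]
The error is in $L^2$ if $\tilde s>(1/p-1/2)_+$, and is uniform if $\tilde s>1/p$. There are $O(\log N)$ resolution vectors $k$, and both $2^{k_i}$ and $|\alpha_{k,j}|$ are at most $N^C$.

Group the terms by $k$ and by the residue $e$ of $j$ modulo $m+2$. This gives $O(\log N)$ groups. Within a group, the supports are separated by gaps, and the sum equals $\alpha_{k,j(x)}\bar M(x)$. Here $\bar M=\sum_{j\equiv e}M_{k,j}$, the index $j(x)$ is that of the support containing $x$, and absent coefficients are zero. We compute the two factors separately.

By the symmetry of $\psi$,
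\[
\bar M(x)=\prod_{i\le t}\psi\Big(\tfrac{m+1}2+\mathrm{dist}\big(2^{k_i}x_i-e_i-\tfrac{m+1}2,\ (m+2)\Z\big)\Big).
\]
Each distance is a rescaled triangular wave, computed exactly by $O(\log N)$ iterates of $T_2$. The tensor product of B-splines can be computed to any polynomial accuracy with constant width and depth $O(\log N)$ \citep[Lemma 1]{SN}.

On the supports, $j(x)$ is found exactly by binary search. Each of the $O(\log N)$ comparisons uses a ramp $\zeta(y)-\zeta(y-1)$ whose sloping part lies in a gap. Encode $j(x)$ linearly as one integer. A single layer then looks up the coefficient, using one hat function, and thus three units, for each term of the group. We give the hats disjoint supports, so the result is bounded by $N^C$ for all $x$. Its value in the gaps is immaterial, because $\bar M$ vanishes there. Finally, the two factors can be multiplied to any polynomial accuracy with constant width and depth $O(\log N)$ \citep[Proposition 3]{Ya}.

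Run the groups in parallel with their lookup layers aligned, and add the results. One layer has width $O(N)$, and the other $O(\log N)$ layers have width $O(\log N)$. The size is therefore $O(N\log N)$.

For a composite function, apply this construction in parallel to the coordinates of each $f_h$, project the inner outputs onto $[0,1]$, and concatenate. By H\"older continuity of the outer maps and Jensen's inequality, the error made in $f_h$ contributes at most a constant times its power $\prod_{k>h}(\gamma_k\wedge1)$. A telescoping sum gives the bound $O(N^{-s^*})$.\qed

\subsection{Proof of Lemma~\ref{lem:cells}}

Put $k=\lceil J/2\rceil$. Each cell is a union of parallel $k$-dimensional convex sections on which $f$ is constant. The projection of the cube onto the orthogonal complement of the sections has volume at most $J^{(J-k)/2}\le J^{k/2}$. By Fubini's theorem, the sections with $k$-volume less than $v=J^{-k/2}/(2R)$ have total measure at most $1/2$, summed over all cells.

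Let $F$ be any other section, and let $y,z$ be independent and uniform on $F$. Since $\Pr(|y-z|\le v^{1/k}/4)\le2^{-k}$,
\[
\E|y-z|^2\ge v^{2/k}/32\ge R^{-4/J}/(64J).
\]
On $F$, the function $P=\beta Q_J-f$ differs from $\beta Q_J$ by a constant. With $h=1/k\le1/2$, this gives
\[
P\big((1-h)y+hz\big)-(1-h)P(y)-hP(z)=\frac\beta J\,h(1-h)\,|y-z|^2 .
\]
The point $(1-h)y+hz$ lies in $F$. Its density relative to the uniform law on $F$ is at most $(1-h)^{-k}\le4$. Taking expectations, we obtain $5\,\E|P(y)|\ge\beta\,\E|y-z|^2/(2J^2)$. Integrating over the sections proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:hash}}

The map $\Delta$ sends the uniform law on $\R/2\Z$ to the uniform law on $[0,1]$. It therefore suffices to consider $(y_0+\langle w,X_i\rangle)_{i\le m}$ modulo $2$. Let $s_k\ge n$ be the standard deviation of $w_k$. By Parseval's identity, the conditional $\chi^2$-divergence from the uniform law is
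\[
\sum_{\nu\in\Z^m\setminus\{0\}}\ \prod_{k=1}^d\exp\Big\{-\pi^2s_k^2\Big(\sum_{i\le m}\nu_iX_{ik}\Big)^2\Big\}.
\]
For fixed $\nu$, the $d$ factors are independent. The variable $\sum_i\nu_iX_{ik}$ has density at most $1/\|\nu\|_\infty$, so each factor has expectation at most $1/(n\|\nu\|_\infty)$. At most $(3t)^m$ vectors have $\|\nu\|_\infty=t$. The expected divergence is thus at most
\[
\sum_{t\ge1}(3t)^m(nt)^{-d}\le2(3/n)^d .
\]
Total variation is at most half the square root of the $\chi^2$-divergence, and the claim follows from Jensen's inequality.\qed

\subsection{Proof of Lemma~\ref{lem:coins}}

Let $(y_i,p_i)_{i=0}^r$ be the nodes and the positive weights of Gauss quadrature for $\mathrm N(0,1)$. The rule is exact up to degree $2r+1$. In particular, $\sum_ip_i\He_j(y_i)\He_k(y_i)=k!\,I(j=k)$ for $j,k\le r$. Writing $(K)_k$ for the falling factorial, define
\[
\nu_K(\{\varsigma y_i\})=p_i\sum_{k=0}^r\frac{(K)_k}{(r)_k}\,\frac{\He_k(y_i)}{k!\,\varsigma^k}.
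\]
These masses sum to one. They are positive for large $\varsigma$, because the term with $k=0$ dominates. Orthogonality and the identity $\E(K)_k=(r)_k\mu^k$ give $\E\,\He_k(V/\varsigma)=(\mu/\varsigma)^k$ for $k\le r$. A variable with law $\mathrm N(\mu,\varsigma^2)$ satisfies the same identities, so it has the same first $r$ moments as $V$.\qed

\subsection{Proof of Proposition~\ref{prop:noisy}}\label{pf:noisy}

\textbf{Step 1: a randomized version of $f_0$.}
Put $t_j=T_2^\ell(x_j)$. Iterating \eqref{eq:fold} gives $f_0=g-a\mu$, where
\[
g(x)=\frac\beta J\sum_{j\le J}\Big\{\sum_{i=1}^\ell4^{-i}T_2^i(x_j)+4^{-\ell}t_j\Big\},\qquad
\mu(x)=\frac1{2J}\sum_{j\le J}t_j^2 .
\]
For $u=(u_0,\dots,u_{2r})\in[0,1]^{2r+1}$, define
\[
\hat\mu_i=\frac1J\sum_{j\le J}\zeta(t_j-u_i)\quad(1\le i\le r),\qquad K=\sum_{i=1}^rI(\hat\mu_i>u_{r+i}).
\]
Let $V(x,u)$ be the first atom of $\nu_K$ at which the distribution function exceeds $u_0$, or the last atom if there is none. Put
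\[
F(x,u)=g(x)-aV(x,u),\qquad z(x,u)=\frac{F(x,u)-f_0(x)}{a\varsigma}=\frac{\mu(x)-V(x,u)}\varsigma .
\]
Then $|z|\le C_r$, and $|F|\le1$ because $a\to0$. If $u$ is uniform, then $\E\hat\mu_i=\mu(x)$ and $K\sim\mathrm{Bin}(r,\mu(x))$. Lemma~\ref{lem:coins} gives
\begin{equation}\label{eq:moments}
\int\He_k(z(x,u))\,du=0\qquad\text{for all $x$ and }1\le k\le r .
\end{equation}

\textbf{Step 2: the target network.}
We use $2r+1$ seeds, with preactivations $v_0,\dots,v_{2r}$ as in \eqref{eq:seed}. Put $U_i(x)=\Delta(B^\ell v_i(x))$ and $U=(U_0,\dots,U_{2r})$. When the seeds are regular, the layers of $\theta^*$ act as follows.
\begin{itemize}
\item Layer $1$ holds $x_1,\dots,x_J$ and $v_0,\dots,v_{2r}$.
\item Layers $2,\dots,\ell+1$ apply $T_2$ to each coordinate and $T_B$ to each seed, $\ell$ times. One further unit accumulates the nonnegative partial sums of $g$.
\item Layer $\ell+2$ holds the $t_j$, the $U_i$ and $g$. Later layers copy these values as needed.
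\item Layer $\ell+3$ computes the $rJ$ values $\zeta(t_j-U_i)$.
\item The value of $V$ is determined by at most $C_r$ indicators $I(y>0)$. Each $y$ is either $\hat\mu_i-U_{r+i}$ or a constant minus $U_0$. Layer $\ell+4$ computes the corresponding ramps $h_y=\zeta(n^2y)-\zeta(n^2y-1)$.
\item For each binary vector $(e_y)$, layer $\ell+5$ has a unit $\zeta(1-\sum_y|e_y-h_y|)$. Its argument is affine in the ramps, since they lie in $[0,1]$. If all ramps are binary, these units are the indicators of the possible patterns. The output is $g$ minus $a$ times the combination of these units that equals $V$.
\end{itemize}
All unused units have zero weights. By construction,
\begin{equation}\label{eq:exact}
f_{\theta^*}(x)=F(x,U(x))\quad\text{unless one of the quantities $y$ lies in }(0,n^{-2}).
\end{equation}
The network fits in $\bD$, with $S_1=J$ and $S\le C_r\ell(J+B^2)$. The row norms are at most $CB^2$ in the first $\ell+3$ layers, with $C$ absolute. They are at most $Cn^2$ in layer $\ell+4$ and at most $C_r$ afterwards. Since $B\ge2$ and $n^{A_1}\le B^\ell\le n^{A_1+1}$, we have $\Gamma(\theta^*)\le n^C$, with $C$ depending only on $A$.

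Put $\omega=a\varsigma/\sigma_0$ and $\sigma_*=\sigma_0\sqrt{1-\omega^2}$. Let $E_n$ be the event that the architecture is $\bD$, that $n^{-A}\le\tau\le n^A$, that the event of Lemma~\ref{lem:mass} occurs, and that $|\sigma-\sigma_*|\le n^{-2}$. Lemma~\ref{lem:mass}, (A2) and (B2) give the stated bound on $\Pi(E_n\mid\bD)$. Conditioning on $E_n$ does not change the law of the variables $(\lambda_j,Z_j)$ attached to the input weights of the seeds.

\textbf{Step 3: reduction to an ideal mixture.}
Condition on the local scales of these input weights. By \eqref{eq:range} and the convexity of total variation, we may assume that they are all at least $n^{-A_0}$. The $U_i$ are then independent random functions of the form in Lemma~\ref{lem:hash}, because $B^\ell n^{-A_0}/(2\Lambda)\ge n$. Let $\bar P$ be the marginal law of the data when the regression function is $x\mapsto F(x,U(x))$ and the noise level is $\sigma_*$.

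Averaged over the local scales, the probability that some seed is not regular is at most $1/n$. Lemma~\ref{lem:hash} with $m=1$ shows that the exception in \eqref{eq:exact} occurs at some design point with probability at most $C_rn\{n^{-2}+(3/n)^{d/2}\}=o(1)$. Outside these events, the means of the responses in the two models differ by at most $n^{-2}$, and so do their standard deviations. The two conditional laws of the responses are then within $O(1/n)$ in total variation. It remains to prove that $\chi^2(\bar P\,\|\,P_0)\to0$, uniformly in the local scales.

\textbf{Step 4: the ideal mixture is indistinguishable from the truth.}
In this step, constants may depend on $r$ and $\sigma_0$. Given $x$ and $u$, the standardized residual $(Y-f_0(x))/\sigma_0$ has law $\mathrm N(\omega z,1-\omega^2)$, where $z=z(x,u)$. By Mehler's formula, its density relative to $\mathrm N(0,1)$ at a point $\xi$ is $\sum_{k\ge0}\omega^k\He_k(z)\He_k(\xi)/k!$. Let $U'$ be an independent copy of $U$. Orthogonality gives
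\[
1+\chi^2(\bar P\,\|\,P_0)=\E(1+\mathcal O)^n,\qquad \mathcal O=\int\mathsf k\big(x,U(x),U'(x)\big)\,dx,
\]
where
\[
\mathsf k(x,u,u')=\sum_{k\ge1}\frac{\omega^{2k}}{k!}\He_k(z(x,u))\,\He_k(z(x,u')).
\]
Mehler's formula with parameter $1/2$ also shows that $\He_k(z)^2\le C2^kk!$ for $|z|\le C_r$. Combining this with \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:kernel}
|\mathsf k|\le Ca^2,\qquad 0\le\iint\mathsf k(x,u,u')\,du\,du'\le Ca^{2r+2}.
\end{equation}
Now $\E\mathcal O^m=\E\prod_{i\le m}\mathsf k(X_i,U(X_i),U'(X_i))$. If $m\le d-2$, apply Lemma~\ref{lem:hash} to each of the $4r+2$ independent coordinates of $(U,U')$. It replaces their values at $X_1,\dots,X_m$ by independent uniform variables, at a cost of $C(3/n)^{d/2}$ in total variation. By \eqref{eq:kernel},
\[
|\E\mathcal O^m|\le(Ca^{2r+2})^m+C(3/n)^{d/2}(Ca^2)^m .
\]
If $m>d-2$, then $\binom nm|\E\mathcal O^m|\le(eCna^2/m)^m\le2^{-m}$, since $na^2=o(d)$. Expanding $(1+\mathcal O)^n$ therefore gives
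\[
\chi^2(\bar P\,\|\,P_0)\le\big(e^{Cna^{2r+2}}-1\big)+C(3/n)^{d/2}e^{Cna^2}+2^{2-d}.
\]
Each term tends to zero by \eqref{eq:cond}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Since $\sum_lD_l\le|\bD|$, there are at most $2^w$ architectures of size at most $w$. The normalizing constant in (C1) thus lies in $[n^{-\kappa},1]$, and
\begin{equation}\label{eq:arch}
\pi(\bD)\ge n^{-\kappa|\bD|},\qquad \Pi(|\bD|\ge w)\le n^{-\kappa w/2}\quad(w\ge4).
\end{equation}
For a composite Besov function, apply Lemma~\ref{lem:approx} with $N=\lceil n^{1/(2s^*+1)}\rceil$. The resulting network has $S_1+|\bD|\lesssim N\log n$ and $\log\Gamma\lesssim(\log n)^2$. For $\beta Q_J$, iterating \eqref{eq:fold} with $B=2$ gives an error of at most $1/n$, with $S_1+|\bD|\lesssim\log n$ and $\log\Gamma\lesssim\log n$. In both cases, Lemma~\ref{lem:mass} without seeds, (B2) and \eqref{eq:arch} give
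\[
-\log\Pi(\|f-f_0\|_2\le C\epsilon_n)\lesssim n\epsilon_n^2 .
\]
Part (i) follows from Lemma~\ref{lem:general}.

For (ii), let $\mathcal F_n$ consist of the networks of size at most $w=\lceil C''n\epsilon_n^2/\log n\rceil$. By \eqref{eq:arch}, its complement has sufficiently small mass when $C''$ is large. A ReLU architecture with $T$ weights and depth $L$ has pseudodimension $O(TL\log T)$ \citep[Theorem 7]{BHLM}. After clipping, its $L^2$ entropy at radius $1/n$ is $O(TL\log T\log n)$ \citep[Theorem 2.6.7]{VW}. Here $T\le(d+3)w$ and $L\le(\log n)^2$. Taking the union over architectures, we find that the entropy of $\mathcal F_n$ is $O(dw(\log n)^4)=O(dn\epsilon_n^2(\log n)^3)$. Lemma~\ref{lem:general} gives (ii).

For (iii), retaining the $S_1$ required input weights costs a factor $(dn^2)^{-S_1}$, and zeroing free weights does no harm. The prior mass bound therefore still holds. Restrict $\mathcal F_n$ further to networks with at most $w$ nonzero input weights. Since $D_1\le w\le n$, this removes mass at most $\{dn/(dn^2)\}^w=n^{-w}$. Each architecture now has at most $(dn+1)^w$ sparsity patterns, each with $T\le4w$. The entropy is $O(w(\log n)^4)$, which gives (iii).\qed

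\subsection{Proof of Theorem~\ref{thm:main} and Remark~\ref{rmk:known}}\label{pf:main}

We may assume that $\delta<1$. With $C_0$ from Proposition~\ref{prop:noisy}, put
\[
C_1=\frac{40(\kappa+C_0)}\kappa,\qquad\eta=\frac\delta{9C_1},\qquad r=\lceil1/\eta\rceil,\qquad\ell=\lfloor\eta\log_2n\rfloor .
\]
Then $B\le2^{A_1/\eta}+2$ for large $n$. Let $J_0=(2r+1)(2^{A_1/\eta}+2)+1$, and fix $J\ge J_0$.

\textbf{The posterior uses small networks.}
With $\beta=\beta_n$ we have $a\le8\beta_nn^{-2\eta}$, so \eqref{eq:cond} holds. Apply Proposition~\ref{prop:noisy} to the architecture $\bD^*$ whose first $\ell+2$ widths equal $3J$ and whose last three equal $\lceil C_rJ\rceil$. Its size is at most $10J^2\ell$ for large $n$. By \eqref{eq:arch},
\[
\Pi(E_n)\ge n^{-10(\kappa+C_0)J^2\ell},\qquad
\Pi(|\bD|\ge w)\le n^{-20(\kappa+C_0)J^2\ell},\qquad w=C_1J^2\ell .
\]
Lemma~\ref{lem:mimic} gives $\E_0\,\Pi(|\bD|\ge w\mid\Dn)\to0$.

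\textbf{Small networks are inaccurate.}
Let $f$ be any network of size at most $w$. Fix $x_{J+1},\dots,x_d$, and regard $f$ as a function on $[0,1]^J$. Let $l^*\le L+1$ be the first index $l\ge1$ with $D_l\le J/2$. The activation patterns of the layers before $l^*$ partition the cube into convex cells. On each cell, the preactivation of layer $l^*$ is an affine map of rank at most $J/2$, and it determines $f$.

The first layer has at most $w$ units and creates at most $(w+1)^J$ cells. For $2\le l<l^*$, layer $l$ multiplies the number of cells by at most $2^{D_l}$. For these layers $D_l\le2D_{l-1}D_l/J$, so their widths sum to at most $2w/J$. The number of cells is therefore at most $R=(w+1)^J4^{w/J}$. Apply Lemma~\ref{lem:cells} and integrate over the fixed coordinates:
\[
\|f-f_0\|_2\ge c\beta_nJ^{-3}(w+1)^{-4}\,2^{-8C_1\ell}\ge c\beta_nJ^{-3}(w+1)^{-4}\,n^{-8\delta/9}.
\]
Since $w=O(\log n)$, this exceeds $n^{-\delta}\beta_n$ for large $n$. The theorem follows.

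For Remark~\ref{rmk:known}, take $\beta=\beta_n\wedge n^{-1/4}$, and omit the condition on $\sigma$ from $E_n$. Replacing $\sigma_*$ by $\sigma_0$ changes the law of each response by $O(a^4)$ in squared Hellinger distance. Since $na^4\to0$, Step 3 in the proof of Proposition~\ref{prop:noisy} remains valid. The rest of the argument is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:equal}}\label{pf:equal}

Take $L_0=5+\lceil3A_1/\gamma\rceil$, $\ell=L-5$ and $r=\lceil1/\gamma\rceil$. Then $B^2\le J$ for large $n$. Also $a\le n^{-\gamma}\beta_n$, so \eqref{eq:cond} holds. Apply Proposition~\ref{prop:noisy} with a common width equal to a large constant times $J$. By (C2),
\[
-\log\Pi(E_n)\le J^\alpha(\log n)^C .
\]
The upper bound in (C2) and Lemma~\ref{lem:mimic} show that $\E_0\,\Pi(D>\bar D\mid\Dn)\to0$, where $\bar D=\lceil J(\log n)^{C+1}\rceil$.

Suppose that $D\le\bar D$, and fix the last $d-J$ coordinates. Each layer cuts each existing cell by at most $\bar D$ hyperplanes in $\R^J$, and hence into at most $(e\bar D/J)^J$ pieces. On each of the final $R\le(e\bar D/J)^{JL}$ cells, $f$ is a function of a single affine form. Lemma~\ref{lem:cells} gives
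\[
\|f-f_0\|_2\ge c\,n^{-\gamma}\beta_nJ^{-3}(e\bar D/J)^{-4L}>n^{-5\gamma}\beta_n\ge n^{-\delta}\beta_n .
\]
This proves the assertion about the standard posterior.

For the fractional posterior, iterate \eqref{eq:fold} $L$ times in each of the $J$ coordinates, with the same $B$. This approximates $f_0$ within $B^{-2L}\le n^{-2}$. The network has depth $L$, width $JB+1$, $O(JB^2)=O(J^2)$ nonzero weights, and $\log\Gamma\lesssim\log n$. By Lemma~\ref{lem:mass}, (B2) and (C2),
\[
-\log\Pi(\|f-f_0\|_2\le2n^{-2})\le J^{2\alpha}(\log n)^C\le n^{2\delta}.
\]
Lemma~\ref{lem:general}(i) gives the rate $n^{-1/2+\delta}$.\qed

\end{document}
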